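# On the Feedback Spaces that Admit Convex, Calibrated Surrogate Losses for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

When rankings are predicted by sorting scores, no convex surrogate loss is calibrated with respect to the Pairwise Disagreement or the Average Precision. This theorem of Calauzènes, Usunier and Gallinari allows every feedback to occur. We ask which sets of feedbacks escape it. For the Pairwise Disagreement, we prove that a convex, calibrated loss can exist only if no mixture of feedbacks has a majority cycle, and that this condition is sufficient under a richness assumption. The loss is explicit, uses one score per item and has a linear regret bound. It applies, at every noise level, to single-peaked preferences, single-crossing preferences and all Condorcet domains of tiling type. On single-peaked preferences, no regression loss, pointwise loss or standard pairwise loss can replace it. For the Average Precision, we characterize the feedback spaces with a convex, calibrated loss without any assumption, and show that least squares is calibrated on all of them.

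## 1 Introduction

Most learning-to-rank algorithms predict one score per item, sort the scores, and are trained by minimizing a convex surrogate loss. The loss is calibrated with respect to an evaluation metric if approaching the optimal surrogate risk guarantees approaching the optimal value of the metric. Calauzènes, Usunier and Gallinari [5] proved that this is impossible for the Pairwise Disagreement (PD), the Average Precision (AP) and the Expected Reciprocal Rank (ERR).

Their theorem concerns a metric together with its full feedback space, which for the PD consists of all directed acyclic graphs. In many problems the feedback is more structured. If the items are price levels, doses or departure times, a user may have a favorite and like the others less as they get farther from it on either side. Such preferences are called single-peaked [3]. Users may still disagree completely, so this is not a low-noise condition. We therefore ask: *on which feedback spaces does a convex, calibrated loss exist?*

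Known ways around the impossibility change either the prediction or the distribution. Ramaswamy, Agarwal and Tewari [18] obtain calibrated losses for the PD and the AP with quadratically many outputs, and quadratically many are necessary in general [17]. With one score per item, Duchi, Mackey and Jordan [8] and the authors of [18] obtain calibration under conditions which make it optimal to sort by an expected utility. The same mechanism handles bipartite feedback [7], whereas the usual pairwise losses fail even under low noise [8, 9]. Finally, Calauzènes and Usunier [4] proved that, for tasks in which the items play symmetric roles, a convex calibrated loss exists only if a least-squares regression is already calibrated.

Our main result identifies the obstruction for the PD as Condorcet's paradox. On every feedback space, one mixture with a majority cycle rules out all convex losses. Conversely, suppose that the space contains two opposite rankings and lets every item appear between any two others. If no mixture has a majority cycle, we construct a convex loss of the $n$ scores whose excess risk bounds the excess PD. We also prove that regression cannot achieve this, so the equivalence in [4] fails once the symmetry between items is dropped. For the AP we settle every feedback space, and there convex losses achieve nothing beyond regression.

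The sets of rankings on which our loss is defined are well known in social choice [1, 6, 13], as is the link between majority rule and medians [16]. The new ingredient is an assignment of grades to these rankings such that *sorting the items by median grade reproduces majority rule*. Ranking by median grades is the principle of majority judgment [2], and coordinatewise medians of Lehmer codes are used for rank aggregation in [15]. Our loss is in the spirit of the polyhedral embeddings of [10], for which linear regret bounds are a general phenomenon [12]. The difficulty here is to stay in dimension $n$ and to keep sorting as the prediction rule.

Section 2 sets up the problem. Section 3 gives a necessary condition for calibration and a sufficient one (Theorem 5). Section 4 derives the characterizations and Section 5 concludes. The proof of Theorem 5 is in Section 6.

**Notation** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The set of rankings of $[n]$ is $\mathfrak S_n$, and $i\succ j$ means that $i$ is ranked before $j$. Two rankings are *adjacent* if they differ by the exchange of two consecutive items. For $\mathbf s\in\mathbb R^n$, $\operatorname{arg\,sort}(\mathbf s)$ is the set of rankings along which $\mathbf s$ is non-increasing. A *pair* is an $(i,j)$ with $i<j$.

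## 2 Ranking Framework

### 2.1 Definitions

A *feedback space* is a finite set $\mathcal Y$, and an evaluation metric is a function $r:\mathcal Y\times\mathfrak S_n\to\mathbb R$ to be minimized. A surrogate loss is a function $\ell:\mathcal Y\times\mathbb R^n\to\mathbb R_+$. It is convex if every $\ell(y,\cdot)$ is convex. Let $\mathcal P$ be the set of all distributions on $\mathcal Y$, and let $p_y$ be the point mass at $y$. The inner risks are
$$L(p,\mathbf s)=\sum_y p(y)\ell(y,\mathbf s),\qquad R(p,\sigma)=\sum_y p(y)r(y,\sigma),$$
with infima $\underline L(p)$ and $\underline R(p)$. We write $R'(p,\mathbf s)$ for the mean of $R(p,\sigma)$ over $\sigma\in\operatorname{arg\,sort}(\mathbf s)$, and $\mathcal A_r(p)$ for the set of rankings that minimize $R(p,\cdot)$.

For the **AP**, $\mathcal Y$ is a family of nonempty sets of relevant items. If $\sigma$ puts the items of $y$ at ranks $\rho_1<\dots<\rho_{|y|}$, its AP is $\frac1{|y|}\sum_k k/\rho_k$, and $r$ is the opposite of this value.

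For the **PD**, $\mathcal Y$ is a set of directed acyclic graphs on $[n]$, and $r(y,\sigma)$ counts the edges $i\to j$ of $y$ for which $\sigma$ has $j\succ i$. A complete ranking is identified with the graph of all its comparisons, and the PD is then Kendall's distance. Define the *margins*
$$m_{ij}(p)=p(\{y: i\to j\in y\})-p(\{y: j\to i\in y\}).$$
The *majority graph* $G(p)$ has an edge $i\to j$ whenever $m_{ij}(p)>0$. Treating each pair separately gives
$$R(p,\sigma)=\kappa(p)+\sum_{i,j\,:\ j\succ i\text{ in }\sigma}m_{ij}(p)_+ ,\tag{1}$$
where $\kappa(p)$ does not depend on $\sigma$. Thus, if $G(p)$ has no directed cycle, the optimal rankings are those that respect all its edges.

We call $\mathcal Y$ a *Condorcet space* if no $G(p)$, $p\in\mathcal P$, has a directed cycle. For sets of complete rankings, this is the classical notion of a Condorcet domain [16].

### 2.2 Outline of the Analysis

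We first show that, as $p$ varies, the predictions of a convex loss can only move through adjacent rankings. This yields our necessary conditions for both metrics. We then construct a calibrated loss for the PD when the feedbacks are compatible with a fixed sequence of adjacent exchanges. The necessary and sufficient conditions coincide under the following richness assumption.

**(B)** $\mathcal Y$ contains two opposite complete rankings. Moreover, for all distinct items $a,b,c$, some feedback contains the path $a\to b\to c$ or the path $c\to b\to a$.

For example, (B) holds as soon as $\mathcal Y$ contains a shortest sequence of adjacent rankings leading from some ranking to its opposite. The other feedbacks may be arbitrary.

## 3 Conditions for Calibration

### 3.1 The Framework of Calibration

Let $\mathcal M_\ell(p,\delta)=\{\mathbf s: L(p,\mathbf s)-\underline L(p)<\delta\}$.

**Definition 1** ([19, 5])**.** *The loss $\ell$ is calibrated on $\mathcal Y$ if, for all $p\in\mathcal P$ and $\varepsilon>0$, there is $\delta>0$ such that $R'(p,\mathbf s)-\underline R(p)<\varepsilon$ for all $\mathbf s\in\mathcal M_\ell(p,\delta)$.*

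Let $\mathcal A_\ell(p)$ be the nonempty set of rankings $\sigma$ such that $\inf\{L(p,\mathbf s):\sigma\in\operatorname{arg\,sort}(\mathbf s)\}=\underline L(p)$. We use three facts from [5, Lemmas 5 and 6]. They hold for every finite $\mathcal Y$, every metric and every loss.

- **(F1)** For every $p$, there is $\delta>0$ such that $\mathcal A_\ell(p)=\bigcup_{\mathbf s\in\mathcal M_\ell(p,\delta)}\operatorname{arg\,sort}(\mathbf s)$.
- **(F2)** $\ell$ is calibrated if and only if $\mathcal A_\ell(p)\subseteq\mathcal A_r(p)$ for all $p$.
- **(F3)** $\mathcal A_\ell(q)\subseteq\mathcal A_\ell(p)$ for all $q$ in a neighborhood of $p$.

### 3.2 The Implication of Convexity on Majority Graphs

The proof in [5] goes through the equality $\mathcal A_\ell=\mathcal A_r$. It relies on feedbacks that single out one item, which a general space need not contain. We use instead the following form of the connectedness arguments of [5, 4].

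**Lemma 2.** *Let $\ell$ be convex and calibrated, let $Q\subseteq\mathcal P$ be convex, and let $p,p'\in Q$. Any $\sigma\in\mathcal A_\ell(p)$ and $\sigma'\in\mathcal A_\ell(p')$ are joined by a sequence of rankings in which any two consecutive terms are adjacent and both belong to $\mathcal A_r(q)$ for some $q\in Q$.*

*Proof.* Call two rankings equivalent if such a sequence joins them. Fix $q\in Q$ and let $M=\mathcal M_\ell(q,\delta)$ be given by (F1). For $\mathbf s\in M$, the rankings of $\operatorname{arg\,sort}(\mathbf s)$ lie in $\mathcal A_r(q)$ by (F2). They are connected by exchanges of consecutive tied items, so they are equivalent.

The sets $\{\mathbf s\in M:\sigma\in\operatorname{arg\,sort}(\mathbf s)\}$, for $\sigma\in\mathcal A_\ell(q)$, are nonempty, closed in $M$, and cover $M$. Two of them can meet only if their rankings are equivalent. Since $M$ is convex, hence connected, $\mathcal A_\ell(q)$ lies in a single class. By (F3) this class is a locally constant function of $q$, so it is constant on $Q$. □

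**Theorem 3.** *If the PD has a convex, calibrated loss on $\mathcal Y$, then $\mathcal Y$ is a Condorcet space.*

*Proof.* Fix $p$ and $\sigma\in\mathcal A_\ell(p)$. It suffices to show that $\sigma$ respects every edge $i\to j$ of $G(p)$.

The set $Q=\{q:m_{ij}(q)>0\}$ is convex. It contains $p$, and it contains $p_y$ for some $y$ having the edge $i\to j$. Since $y$ is acyclic, every $\sigma'\in\mathcal A_\ell(p_y)$ has zero PD for $y$, and so has $i\succ j$.

If $\sigma$ had $j\succ i$, one step of the sequence of Lemma 2 would exchange $i$ and $j$. The two rankings of this step are both optimal for some $q\in Q$. But their risks differ by $m_{ij}(q)>0$, a contradiction. □

**Remark 1.** Theorem 3 captures the whole obstruction caused by sorting. Suppose the loss may also depend on auxiliary outputs $\mathbf z$ that are ignored when predicting. The proofs of (F1)–(F3) and of Theorem 3 are unchanged, and the converse now holds on every space. Take one output $z_{ij}=-z_{ji}$ per pair and
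$$\ell(y,\mathbf s,\mathbf z)=\sum_{i\to j\in y}(1-z_{ij})_+ +\sum_{i\ne j}\big(1+s_j-s_i-n(1-z_{ij})\big)_+ .$$
Given a ranking that respects $G(p)$, let $s_i$ be minus the rank of $i$, and let $z_{ij}=1$ when $i\succ j$. This minimizes the expectation of the first sum pair by pair and makes the second sum vanish. For each edge $i\to j$ of $G(p)$, the excess risk is therefore at least
$$m_{ij}(p)(1-z_{ij})_+ +\big(1+s_j-s_i-n(1-z_{ij})\big)_+\ \ge\ \frac{m_{ij}(p)}n(1+s_j-s_i)_+ ,$$
which gives calibration. In the rest of the paper there are no auxiliary outputs.

### 3.3 Calibration through Median Grades

**Definition 4.** *A* sweep *is an enumeration $e_1,\dots,e_N$ of all pairs that can be reversed in this order, starting from $1\succ\dots\succ n$, by exchanges of consecutive items. If $e_t=(i,j)$, we say that $j$* overtakes *$i$ at step $t$. An* ideal *is a set $I$ of pairs such that, whenever $e_t\in I$, every earlier pair sharing an item with $e_t$ is in $I$. A feedback $y$* follows *the sweep if the two sets*
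$$I^-(y)=\{(i,j): j\to i\in y\},\qquad I^+(y)=\{(i,j): i\to j\notin y\}$$
*are ideals.*

For a complete ranking, both sets equal its set of inversions.

We grade the items by giving the overtaking item, at each step, a new value just above that of the item it overtakes. Formally, start from $v^0_j=-j$. If $e_t=(i,j)$, obtain $\mathbf v^t$ from $\mathbf v^{t-1}$ by changing only coordinate $j$:
$$v^t_j=v^{t-1}_i+2^{-t}.$$
For an ideal $I$, let $v_j(I)=v_j^t$, where $t$ is the last step with $e_t\in I$ at which $j$ overtakes an item, and $t=0$ if there is none. At most $n(n+1)/2$ different numbers occur in $\mathbf v^0,\dots,\mathbf v^N$. Replacing them by $1,2,\dots$ in increasing order turns $\mathbf v(I)$ into a vector $\mathbf u(I)$ of integer *grades*. Table 1 gives an example.

Table 1: Grades for the sweep $(1,2),(1,3),(1,4),(2,3),(2,4),(3,4)$. Its ideals are the inversion sets of the eight single-peaked rankings, written here from best item to worst.

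| RANKING | GRADES $\mathbf u$ | RANKING | GRADES $\mathbf u$ |
|---|---|---|---|
| 1234 | (4, 3, 2, 1) | 3214 | (4, 7, 9, 1) |
| 2134 | (4, 7, 2, 1) | 3241 | (4, 7, 9, 5) |
| 2314 | (4, 7, 6, 1) | 3421 | (4, 7, 9, 8) |
| 2341 | (4, 7, 6, 5) | 4321 | (4, 7, 9, 10) |

Median grades will turn out to reproduce majority rule, which suggests the loss $\sum_j|u_j-s_j|$. However, this loss fails when medians are not unique. For the even mixture of 1234 and 2314, the vector $(4,3,6,1)$ is a minimizer, and it violates the unanimous preference $2\succ3$.

We repair this with pairwise hinge terms placed *inside* the two branches of the absolute value. With empty maxima equal to zero, let
$$\lambda_j(I,\mathbf s)=\max\Big\{u_j(I)-s_j+2\max_{i<j,\ (i,j)\notin I}(1+s_j-s_i)_+\ ,\ \ s_j-u_j(I)+2\max_{i<j,\ (i,j)\in I}(1+s_i-s_j)_+\Big\},$$
and define
$$\ell(y,\mathbf s)=\sum_{j=2}^n\frac{j-1}{2}\Big(\lambda_j(I^-(y),\mathbf s)+\lambda_j(I^+(y),\mathbf s)\Big).\tag{2}$$
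This loss is nonnegative, convex and piecewise linear. Once the grades are tabulated, it is evaluated in $O(n^2)$ operations.

**Theorem 5.** *Suppose that every feedback in $\mathcal Y$ follows a given sweep. Then, for the PD and the loss (2), all $p\in\mathcal P$ and $\mathbf s\in\mathbb R^n$ satisfy*
$$R'(p,\mathbf s)-\underline R(p)\ \le\ \sum_{i\ne j}m_{ij}(p)_+\,(1+s_j-s_i)_+\ \le\ L(p,\mathbf s)-\underline L(p).\tag{3}$$
*In particular, the loss (2) is calibrated on $\mathcal Y$.*

The proof is in Section 6. The middle term of (3) is the hinge loss of the majority graph, which (2) controls although it sees only one feedback at a time. Integrating (3) over instances bounds the excess PD of any scoring function by its excess surrogate risk, for every data distribution with feedback in $\mathcal Y$.

## 4 Existence and Nonexistence Results

### 4.1 The Pairwise Disagreement

**Theorem 6.** *Assume (B), and index the items so that the two opposite rankings are $1\succ\dots\succ n$ and $n\succ\dots\succ1$. The following are equivalent:*

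*(i) the PD has a convex, calibrated loss on $\mathcal Y$;*

*(ii) $\mathcal Y$ is a Condorcet space;*

*(iii) all feedbacks in $\mathcal Y$ follow a common sweep.*

*Proof.* By Theorems 3 and 5, it remains to prove that (ii) implies (iii). For a pair $(i,j)$ write $x_{ij}(p)=m_{ji}(p)$, and let $x_{ij}(y)=x_{ij}(p_y)\in\{-1,0,1\}$. Fix $i<j<k$ and consider the linear functions
$$\alpha=x_{ij}-x_{ik},\qquad\beta=x_{ik}-x_{jk}.$$

We claim that $\alpha(p)\beta(p)\ge0$ for all $p$. Otherwise $x_{ik}(p)$ is strictly above both $x_{ij}(p)$ and $x_{jk}(p)$, or strictly below both. Adding mass to one of the two opposite rankings shifts these three numbers by an arbitrary common amount, and renormalizing preserves their signs. We can thus give $x_{ik}$ one strict sign and $x_{ij},x_{jk}$ the other. This is a majority cycle on $\{i,j,k\}$, contrary to (ii).

By (B), some feedback $y_1$ contains a path on these three items with $i$ in the middle, so $|\alpha(y_1)|=2$. Since $|\alpha+\beta|\le2$ and $\alpha\beta\ge0$, we get $\beta(y_1)=0$. Similarly, a feedback $y_2$ with $k$ in the middle has $|\beta(y_2)|=2$ and $\alpha(y_2)=0$. Applying the claim to their even mixture shows that $\alpha(y_1)$ and $\beta(y_2)$ have the same sign $\theta\in\{-1,1\}$.

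If some $y$ had $\theta\alpha(y)<0$, then $y_2$ mixed with a small amount of $y$ would contradict the claim. The same holds for $\beta$, using $y_1$. Hence
$$\theta x_{ij}(y)\ge\theta x_{ik}(y)\ge\theta x_{jk}(y)\qquad\text{for all }y\in\mathcal Y,\tag{4}$$
and both inequalities are strict for the uniform distribution $\bar p$ on $\mathcal Y$.

Now enumerate all pairs $e$ by non-increasing $x_e(\bar p)$. For each triple $i<j<k$, the pair $(i,k)$ comes between $(i,j)$ and $(j,k)$. Reversing an initial segment of the enumeration in $1\succ\dots\succ n$ therefore gives a tournament with no cycle of length three, that is, a ranking. Two rankings that differ on a single pair are adjacent, so the enumeration is a sweep.

Finally, two pairs $e,f$ that share an item lie in one triple. If $e$ is the earlier one, (4) gives $x_e(y)\ge x_f(y)$ for every $y$. Thus $I^-(y)=\{e:x_e(y)>0\}$ and $I^+(y)=\{e:x_e(y)\ge0\}$ are ideals. □

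The loss (2) covers the following classical spaces.

- *Single-peaked rankings.* These are the $2^{n-1}$ rankings in which $j$ is never last among $i<j<k$. They are exactly the rankings that follow the lexicographic sweep.
- *Single-crossing rankings.* These form a sequence along which each pair is reversed at most once. Such a sequence can be completed into the sequence of rankings visited by a sweep, and initial segments of a sweep are ideals.
- *Domains of tiling type*, including Fishburn's alternating scheme [11]. Each is a Condorcet domain containing a shortest sequence of adjacent rankings between two opposite rankings [6], so Theorem 6 applies.

The next result shows that the usual families of losses cannot replace (2).

**Proposition 7.** *Let $n\ge4$ and let $\mathcal Y$ be the set of single-peaked rankings. None of the following losses is calibrated with respect to the PD:*

*(i) a convex loss for which each $L(p,\cdot)$ has exactly one minimizer, such as least-squares regression on any utilities;*

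*(ii) a pointwise loss $\sum_i\phi_i(y,s_i)$, convex or not;*

*(iii) a pairwise loss $\sum_{i\to j\in y}\phi(s_i-s_j)$ with $\phi:\mathbb R\to\mathbb R_+$ convex.*

*Proof.* Suppose that the loss is calibrated, and let $p$ be the even mixture of two rankings $y,y'\in\mathcal Y$. Moving a little mass from either of them to the other makes the latter the unique optimal ranking. So (F2) and (F3) give $y,y'\in\mathcal A_\ell(p)$. Moreover, by (1), (F1) and (F2), there is $\delta>0$ such that every vector of $\mathcal M_\ell(p,\delta)$ strictly respects all comparisons common to $y$ and $y'$.

(i) Take $y=(1\succ\dots\succ n)$ and $y'=(2\succ\dots\succ n\succ1)$. A finite convex function with a unique minimizer has compact sublevel sets, so the minimizer induces both $y$ and $y'$. It is then a constant vector, which does not strictly respect $2\succ3$.

(ii) Let $y$ begin with $2\succ1\succ3\succ4$ and $y'$ with $3\succ4\succ2\succ1$, both followed by $5,\dots,n$. Choose $\mathbf s,\mathbf s'\in\mathcal M_\ell(p,\delta/2)$ inducing $y$ and $y'$. The excess risk is a sum of nonnegative terms, one per coordinate. Hence any vector taking each coordinate from $\mathbf s$ or $\mathbf s'$ lies in $\mathcal M_\ell(p,\delta)$. The common comparisons $2\succ1$ and $3\succ4$ then give
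$$s'_2>s_1\ge s_3>s'_4\ge s'_2,$$
a contradiction.

(iii) Take $y,y'$ as in (i), and let $\psi(t)=(\phi(t)+\phi(-t))/2$. The terms of $L(p,\mathbf s)$ involving item 1 are $\sum_{j\ge2}\psi(s_1-s_j)$. If $\psi$ is constant, then $\phi$ is affine and nonnegative, hence constant, and the loss is not calibrated.

Otherwise the even convex function $\psi$ tends to infinity in both directions. The sublevel sets of $L(p,\cdot)$ are then compact up to translation, so there is a minimizer with $s_1\ge s_2>\dots>s_n$. Optimality in $s_1$ gives $\sum_{j\ge2}\psi'_-(s_1-s_j)\le0$, where $\psi'_-$ and $\psi'_+$ denote left and right derivatives. The term $j=2$ is at least $-\psi'_+(0)$, and every other term is at least $\psi'_+(0)\ge0$. Since $n\ge4$, we get $\psi'_-(T)\le0$ for $T=s_1-s_n$.

Thus $\psi$ is constant on $[-T,T]$, and $\phi$ is affine there. The risk is then affine in $s_3$ on $[s_4,s_2]$ and minimal at an interior point, so it is constant. Setting $s_3=s_2$ gives a minimizer that does not strictly respect $2\succ3$. □

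**Remark 2.** The construction extends to some spaces that follow no sweep. Call a convex loss *tame* if it is invariant under translation of all scores and there are $\eta,C>0$ with the following property: for each $p$ and small enough $\delta$, every $\mathbf s\in\mathcal M_\ell(p,\delta)$ has $|s_i-s_j|\le C$ for all $i,j$, and $s_i-s_j\ge\eta$ for all edges $i\to j$ of $G(p)$. A tame loss is calibrated.

Item 1 never overtakes, so its grade $u_1$ is constant. Evaluating (2) at $\mathbf s+(u_1-s_1)\mathbf 1$ leaves the minimal risk unchanged, since a grade vector attains it (Section 6). The resulting loss is tame, by (3) and the bound $\lambda_j\ge|u_j-s_j|$.

Now take two spaces with tame losses $\ell_1,\ell_2$, on item sets $A,B$ with $A\cap B=\{a\}$. Combine two feedbacks $y_1,y_2$ by letting every item of $B$ inherit the edges of $a$ in $y_1$, and use
$$\ell_1(y_1,\mathbf s_A)+\ell_2\big(y_2,(2C_2/\eta_1)\,\mathbf s_B\big).$$
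The two terms depend on the independent variables $\mathbf s_A$ and $(s_b-s_a)_{b\in B}$, so a near-minimizer nearly minimizes both. It then has $|s_b-s_a|\le\eta_1/2$ on $B$, and the combined loss is tame. This covers repeated use of Fishburn's replacement scheme [11] and, starting from two items, the group-separable domains [14].

### 4.2 The Average Precision

**Theorem 8.** *For any family $\mathcal Y$ of nonempty subsets of $[n]$, the following are equivalent:*

*(i) the AP has a convex, calibrated loss on $\mathcal Y$;*

*(ii) any $y,y'\in\mathcal Y$ are nested or satisfy $|y\setminus y'|=|y'\setminus y|=1$;*

*(iii) the loss $\sum_i(s_i-\mathbf 1_{i\in y})^2$ is calibrated on $\mathcal Y$.*

*Proof.* We use repeatedly that exchanging a relevant item with an irrelevant item ranked before it strictly increases the AP. Clearly (iii) implies (i).

*(i) implies (ii).* Suppose that $A,B\in\mathcal Y$ have $a=|A\setminus B|\ge2$ and $b=|B\setminus A|\ge1$, and let $c=|A\cap B|$. Let $Q$ be the open segment between $p_A$ and $p_B$. For $q\in Q$, an optimal ranking lists $A\cap B$ first, then the symmetric difference, then the other items. Record its middle part as a word in the letters $\mathsf A$ and $\mathsf B$.

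Near $p_A$ the optimal word is $\mathsf A^a\mathsf B^b$, and near $p_B$ it is $\mathsf B^b\mathsf A^a$. Consider the first change of word along the sequence of Lemma 2. It gives a $q\in Q$ for which both $\mathsf A^a\mathsf B^b$ and $\mathsf A^{a-1}\mathsf B\mathsf A\mathsf B^{b-1}$ are optimal.

Moving the first $\mathsf B$ from rank $k+1$ to rank $k$, past an $\mathsf A$, changes the expected AP by
$$\frac1{k(k+1)}\left(\frac{q(B)}{|B|}(c+1)-\frac{q(A)}{|A|}\,k\right).$$
This is zero for $k=c+a$, so it is positive for $k=c+a-1$. Since $a\ge2$, this second move is available and improves an optimal ranking, a contradiction.

*(ii) implies (iii).* Group the feedbacks into layers of equal cardinality. Let $y\ne y'$ belong to one layer. A third member that misses some $k\in y\cap y'$ must equal $(y\cup y')\setminus\{k\}$. Any other third member is $(y\cap y')\cup\{w\}$ with $w\notin y\cup y'$. These two types cannot both occur, since a set of the second type has two elements outside a set of the first.

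Consequently, if a layer with several members has intersection $K$ and union $V$, it consists either of the sets $y_w=K\cup\{w\}$ or of the sets $y_w=V\setminus\{w\}$, for $w\in V\setminus K$. A layer with one member has $K=V$.

Sets of different cardinalities are nested, so the layers give a chain $K_1\subseteq V_1\subseteq K_2\subseteq\cdots$. This chain cuts $[n]$ into ordered blocks, and a feedback containing an item contains all earlier blocks. Call a ranking *regular* if it lists the blocks in order. By exchanges, some optimal ranking is regular.

Fix $p$, and let $\pi_i$ be the probability that $i$ is relevant. In a regular ranking, the member of a one-member layer has AP equal to 1. In any other layer, the AP of $y_w$ is a function of the rank of $w$, the same function for all $w\in V\setminus K$. There are two cases.

- If $y_w=K\cup\{w\}$, this function is decreasing and $\pi_w-p(y_w)$ is constant on the block.
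- If $y_w=V\setminus\{w\}$, this function is increasing and $\pi_w+p(y_w)$ is constant on the block.

By the rearrangement inequality, every regular ranking in $\operatorname{arg\,sort}(\boldsymbol\pi)$ is optimal.

Suppose that a ranking in $\operatorname{arg\,sort}(\boldsymbol\pi)$ puts $j$ just before an item $i$ of an earlier block. Then $\pi_j\ge\pi_i$, while $j\in y$ implies $i\in y$. So $i$ and $j$ almost surely have the same relevance, and exchanging them changes neither the risk nor membership in $\operatorname{arg\,sort}(\boldsymbol\pi)$. Repeating this leads to a regular ranking. Hence $\operatorname{arg\,sort}(\boldsymbol\pi)\subseteq\mathcal A_r(p)$.

Finally, the excess risk of the square loss is $\|\mathbf s-\boldsymbol\pi\|^2$, and $\operatorname{arg\,sort}(\mathbf s)\subseteq\operatorname{arg\,sort}(\boldsymbol\pi)$ for $\mathbf s$ close to $\boldsymbol\pi$. □

## 5 Conclusion

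The existence of a convex, calibrated loss depends on the feedback space in different ways for the two metrics. For the AP, the relevant sets must be almost nested, and least squares then suffices. For the PD on spaces satisfying (B), the only obstacle is Condorcet's paradox, and in its absence a loss built on median grades succeeds even where regression fails.

We have not proved that every Condorcet space admits a convex, calibrated loss of the $n$ scores alone. By Remark 1, a counterexample would have to exploit the limited number of outputs. The corresponding classification for the ERR also remains open.

## 6 Proof of Theorem 5

The proof rests on three lemmas. The first shows that grades represent rankings and that each pair has a fixed threshold. The second identifies majority rule with the coordinatewise median. The third shows that the hinge terms do not change the loss at grade vectors.

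**Lemma 9.** *Each step of the sweep strictly increases the value of the overtaking item. Moreover, for each pair $e=(i,j)$ there is an integer $c_e$ such that every ideal $I$ satisfies*
$$e\in I\ \Rightarrow\ c_e\le u_i(I)<u_j(I),\qquad\quad e\notin I\ \Rightarrow\ u_j(I)<u_i(I)\le c_e .$$

*Proof.* Passing from $\mathbf v$ to $\mathbf u$ preserves all comparisons, so we work with $\mathbf v$.

For $i<j<k$, the sweep visits $(i,k)$ between $(i,j)$ and $(j,k)$, since otherwise it would create a cycle of length three. An ideal $I$ contains an initial segment of these three pairs. Hence reversing the pairs of $I$ in $1\succ\dots\succ n$ creates no such cycle, and yields a ranking $\sigma_I$.

We show by induction on $|I|$ that $\mathbf v(I)$ is strictly decreasing along $\sigma_I$. This is clear for $I=\emptyset$. Otherwise, let $e_t=(i,j)$ be the last pair of $I$. Then $I'=I\setminus\{e_t\}$ is an ideal. The rankings $\sigma_{I'}$ and $\sigma_I$ differ on one pair, so $j$ immediately follows $i$ in $\sigma_{I'}$.

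The ideal $I'$ contains all pairs involving $i$ before step $t$ and no later pair, so $v_i(I')=v_i^{t-1}$. Thus $\mathbf v(I)$ is obtained from $\mathbf v(I')$ by replacing coordinate $j$ with $v_i(I')+2^{-t}$. All entries of $\mathbf v(I')$ are integer multiples of $2^{-(t-1)}$. The new value therefore places $j$ immediately before $i$, which completes the induction.

Applying this to the ideal $\{e_1,\dots,e_{t-1}\}$, whose vector is $\mathbf v^{t-1}$, gives $v_j^{t-1}<v_i^{t-1}<v_j^t$ for $e_t=(i,j)$. This is the first assertion, and it shows that every coordinate of $\mathbf v^t$ is non-decreasing in $t$.

For $e=e_t=(i,j)$, let $c_e$ be the grade that replaces $v_i^{t}$. If $e\in I$, then $I$ contains all earlier pairs involving $i$, so $u_i(I)\ge c_e$. If $e\notin I$, then $I$ contains no later pair involving $i$, so $u_i(I)\le c_e$. In both cases, the comparison of $u_i(I)$ with $u_j(I)$ is given by $\sigma_I$. □

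**Lemma 10.** *Let $I$ be a random ideal. Then $I^*=\{e:\Pr(e\in I)>1/2\}$ is an ideal, and $u_j(I^*)$ is a median of $u_j(I)$ for every $j$.*

*Proof.* If $e$ precedes $f$ and shares an item with it, then $\Pr(e\in I)\ge\Pr(f\in I)$. So $I^*$ is an ideal.

Fix $j$, and list the pairs $(i,j)$, $i<j$, in the order of the sweep. Every ideal $J$ contains an initial segment of this list, of some length $k(J)$. By Lemma 9, $u_j(J)$ is an increasing function of $k(J)$. Now $k(I^*)$ is the largest $k$ with $\Pr(k(I)\ge k)>1/2$, which is a median of $k(I)$. □

**Lemma 11.** *For all ideals $I,J$ and all $j$, we have $\lambda_j(I,\mathbf u(J))=|u_j(I)-u_j(J)|$.*

*Proof.* Let $\mathbf s=\mathbf u(J)$. The inequality $\lambda_j(I,\mathbf s)\ge|u_j(I)-s_j|$ is clear. For the converse, let $e=(i,j)$, and use Lemma 9 together with the integrality of the grades.

Suppose $e\notin I$. If $e\notin J$, then $1+s_j-s_i\le0$. If $e\in J$, then $s_i\ge c_e\ge u_j(I)+1$. In both cases,
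$$(1+s_j-s_i)_+\le(s_j-u_j(I))_+ .$$

Suppose $e\in I$. If $e\in J$, then $1+s_i-s_j\le0$. If $e\notin J$, then $s_i\le c_e\le u_j(I)-1$. In both cases,
$$(1+s_i-s_j)_+\le(u_j(I)-s_j)_+ .$$

Since $-t+2t_+=|t|$, each of the two branches of $\lambda_j$ is at most $|u_j(I)-s_j|$. □

*Proof of Theorem 5.* If a ranking in $\operatorname{arg\,sort}(\mathbf s)$ has $j\succ i$, then $(1+s_j-s_i)_+\ge1$. The first inequality of (3) thus follows from (1) and $\underline R(p)\ge\kappa(p)$.

For the second inequality, draw $y$ from $p$, and let $I$ be $I^-(y)$ or $I^+(y)$ with equal probabilities. Then
$$L(p,\mathbf s)=\sum_{j=2}^n(j-1)\,\mathbb E\,\lambda_j(I,\mathbf s),\qquad \Pr\big((i,j)\in I\big)=\frac{1+m_{ji}(p)}2 .$$
Let $\mathbf s^*=\mathbf u(I^*)$, with $I^*$ as in Lemma 10, and fix $j\ge2$. Since $s_j^*$ is a median of $u_j(I)$, there is a random sign $\xi$ of mean zero that equals $1$ when $u_j(I)>s_j^*$ and $-1$ when $u_j(I)<s_j^*$. It is obtained by randomizing on the event $u_j(I)=s_j^*$. By $\mathbb E\xi=0$ and Lemma 11, for any $\mathbf s$,
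$$\mathbb E\big[\xi\,(u_j(I)-s_j)\big]=\mathbb E\big[\xi\,(u_j(I)-s^*_j)\big]=\mathbb E\,|u_j(I)-s_j^*|=\mathbb E\,\lambda_j(I,\mathbf s^*).$$

Fix a pair $e=(i,j)$. Bound $\lambda_j(I,\mathbf s)$ from below by its first branch when $\xi=1$ and by its second branch when $\xi=-1$, keeping only the hinge term of $e$ when it is present. Taking expectations gives
$$\mathbb E\,\lambda_j(I,\mathbf s)-\mathbb E\,\lambda_j(I,\mathbf s^*)\ \ge\ 2\Pr(\xi=1,\ e\notin I)\,(1+s_j-s_i)_+ +2\Pr(\xi=-1,\ e\in I)\,(1+s_i-s_j)_+ .$$
Each sign has probability $1/2$, so
$$\Pr(\xi=1,\ e\notin I)\ge\tfrac12-\Pr(e\in I)=\tfrac12m_{ij}(p),\qquad \Pr(\xi=-1,\ e\in I)\ge\Pr(e\in I)-\tfrac12=\tfrac12m_{ji}(p).$$
Both probabilities are also nonnegative, and therefore
$$\mathbb E\,\lambda_j(I,\mathbf s)-\mathbb E\,\lambda_j(I,\mathbf s^*)\ \ge\ m_{ij}(p)_+(1+s_j-s_i)_+ +m_{ji}(p)_+(1+s_i-s_j)_+ .$$
Summing over the $j-1$ values of $i$, and then over $j$, yields
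$$L(p,\mathbf s)-L(p,\mathbf s^*)\ \ge\ \sum_{i\ne j}m_{ij}(p)_+(1+s_j-s_i)_+\ \ge\ 0 .$$
Hence $L(p,\mathbf s^*)=\underline L(p)$, and (3) follows. □

## References

[1] J. Abello. The weak Bruhat order of $S_\Sigma$, consistent sets, and Catalan numbers. *SIAM J. Discrete Math.*, 4:1–16, 1991.

[2] M. Balinski and R. Laraki. A theory of measuring, electing, and ranking. *Proc. Natl. Acad. Sci. USA*, 104:8720–8725, 2007.

[3] D. Black. On the rationale of group decision-making. *J. Political Economy*, 56:23–34, 1948.

[4] C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. In *Adv. in Neural Inf. Proc. Syst.*, 2020.

[5] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *Adv. in Neural Inf. Proc. Syst.*, pages 197–205, 2012.

[6] V. I. Danilov, A. V. Karzanov, and G. A. Koshevoy. Condorcet domains of tiling type. *Discrete Appl. Math.*, 160, 2012. arXiv:1011.2888.

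[7] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *Proc. of the Intl. Conf. on Mach. Learn.*, 2012. arXiv:1206.6401.

[8] J. C. Duchi, L. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. In *Proc. of the Intl. Conf. on Mach. Learn.*, pages 327–334, 2010.

[9] J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *Ann. Statist.*, 41(5):2292–2323, 2013.

[10] J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. In *Adv. in Neural Inf. Proc. Syst.*, 2019.

[11] P. Fishburn. Acyclic sets of linear orders. *Social Choice and Welfare*, 14:113–124, 1997.

[12] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. In *Adv. in Neural Inf. Proc. Syst.*, 2021.

[13] Á. Galambos and V. Reiner. Acyclic sets of linear orders via the Bruhat orders. *Social Choice and Welfare*, 30:245–264, 2008.

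[14] K. Inada. A note on the simple majority decision rule. *Econometrica*, 32:525–531, 1964.

[15] P. Li, A. Mazumdar, and O. Milenkovic. Efficient rank aggregation via Lehmer codes. In *Proc. of AISTATS*, 2017.

[16] C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. *Economic Theory*, 67, 2019. arXiv:1507.08219.

[17] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1408.2764.

[18] H. G. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *Adv. in Neural Inf. Proc. Syst.*, 2013.

[19] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26(2):225–287, 2007.
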